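# Targeted Random Projection with One Screening Pass: Contraction Rates that Adapt to the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted random projection (TARP) screens $p$ predictors in one pass through $n$ observations, compresses those retained, and fits a Bayesian generalized linear model. Its contraction theorem imposes several conditions on the design, and we show that it can fail even when they hold. We replace marginal correlations by running covariances with a sequential residual. Screening still takes one pass, $O(np)$ operations and $O(p)$ memory. For every law of bounded predictors and every coefficient vector in an $\ell_1$ ball, the posterior then contracts at the rate given by the local complexity of that design. This is the standard guarantee for constrained maximum likelihood with unlimited access to the data. The squared Hellinger rate is at worst the minimax rate $(\log p/n)^{1/2}$, and it improves automatically with collinearity, staying within a factor $\log p$ of the optimum for each design. A variant also attains the sparse oracle rate of the lasso.

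**Some key words:** Conditional gradient; Local Rademacher complexity; Posterior contraction; Random projection; Screening; Streaming data.

**Short title:** One-Pass Targeted Random Projection

## 1 Introduction

Consider predicting a response from $p\gg n$ strongly dependent predictors, when the regression coefficients have bounded absolute sum. For the least favourable design, the optimal squared error is of order $(\log p/n)^{1/2}$ (Tsybakov, 2003). Collinearity hinders variable selection, but it can make prediction much easier than this, and a good method should exploit it.

Methods with unlimited access to the data can do so. The error of $\ell_1$-constrained maximum likelihood is bounded by a local Rademacher complexity that depends on the design (Bartlett et al., 2005). For normal regression with any fixed design, Zhang (2013) used semidefinite programming to come within a factor $\log p$ of the minimax risk; see arXiv:2612.45530 for a sharper analysis of that family of estimators. Model selection priors also predict well under arbitrary designs (Castillo et al., 2015; Gao et al., 2020), but their posteriors range over exponentially many models.

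Random projection is a cheaper alternative (Guhaniyogi and Dunson, 2015; Slawski, 2018). Mukhopadhyay and Dunson (2017), hereafter MD, target the projection by first screening on marginal correlations, which needs only one pass through the data. Parzer et al. (2023) target it with a minimum-norm least squares fit. Theorems 1 and 2 of MD assert posterior contraction under design conditions (A1)–(A3). These conditions do not control approximation error, and Proposition 1 below gives a counterexample to both theorems.

This leaves the question of what one pass can achieve. Stochastic mirror descent attains the worst-case rate (Juditsky and Nemirovski, 2000). The faster one-pass rates known to us fall into three groups:

- rates of order $p/n$ (Bach and Moulines, 2013; Frostig et al., 2015; Flammarion and Bach, 2017);
- rates for least squares with a Hilbert norm bound on the coefficients (Dieuleveut and Bach, 2016);
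- sparse rates under strong convexity or a restricted form of it (Agarwal et al., 2012; Gaillard and Wintenberger, 2017).

We show that one pass attains the local complexity bound itself, for every bounded design, with no logarithmic loss and with exponential probability. Using this pass as the screening step gives contraction theorems for both versions of TARP that need none of (A1)–(A3). For example, when the predictors have Brownian-like mean squared increments, the squared rate improves from $(\log p/n)^{1/2}$ to $(\log p/n)^{2/3}$ with no change of tuning.

The recursion we use is known. Apart from the step constant and an optional threshold, it is the method of Frank and Wolfe (1956) with a recursive gradient estimate (Cutkosky and Orabona, 2019). Zhang et al. (2020) and Xie et al. (2020) proved rates of order $n^{-1/2}$ for that combination. Our contribution is its localized analysis. We regard each step as an exact conditional gradient step on a randomly perturbed risk, and show that the perturbation is dominated by an ordinary empirical process.

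Section 2 describes the method and its cost. Section 3 states the results, and the Appendix proves them. No numerical study is reported.

## 2 The Proposed Method

The data $\mathcal D^n$ are independent copies $(x_i,y_i)$ of $(x,y)$, with $n\ge8$ and $p\ge2$. The predictor $x$ has an arbitrary unknown law $\nu$ on $[-1,1]^p$. With respect to a fixed measure, the response has density
$$f_\beta(y\mid x)=\exp\{y\,a(x'\beta)+b(x'\beta)\}.$$
As in MD's theory, the dispersion is known. The true density is $f_0=f_{\beta_0}$, where $\beta_0\in\mathcal B=\{\beta:\|\beta\|_1\le K\}$.

Put $\ell(y,h)=-ya(h)-b(h)$, with derivatives $\dot\ell,\ddot\ell$ in $h$. Write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and
$$\|v\|_\nu^2=E(x'v)^2=v'\Sigma v,\qquad \|v\|_n^2=n^{-1}\sum_i(x_i'v)^2=v'\hat\Sigma v.$$

*Priors.* Given an $m\times p$ matrix $R$, the compressed model has $\beta=R'\theta$ and $\theta\sim N_m(0,\kappa^{-1}I)$.

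### 2.1 Choice of the projection matrix

**Sequential screening.** Fix a threshold $\tau\ge0$; the default is $\tau=0$. Start from $\beta^{(0)}=S_0=0$. For $i=1,\dots,n$:

1. Find $j$ maximizing $|S_{i-1,j}|$. Set $u^{(i)}=K\,\mathrm{sign}(S_{i-1,j})e_j$ if $|S_{i-1,j}|>\tau$, and $u^{(i)}=0$ otherwise.
2. Set $\beta^{(i)}=(1-\alpha_i)\beta^{(i-1)}+\alpha_iu^{(i)}$, where $\alpha_i=\min(1,5/i)$.
3. Read $(x_i,y_i)$ and set $S_i=S_{i-1}+\zeta_ix_i$, where
$$\zeta_i=(i-1)\,\dot\ell(y_i,x_i'\beta^{(i-1)})-i\,\dot\ell(y_i,x_i'\beta^{(i)}).$$

The output is $\hat\beta=\beta^{(n)}$. In the normal model, $\zeta_i$ is the residual $y_i-x_i'\{i\beta^{(i)}-(i-1)\beta^{(i-1)}\}$. Taking $\tau=\infty$ there would give the usual marginal statistic $S_n=\sum_iy_ix_i$.

The weight of predictor $j$ is $w_j=|\hat\beta_j|/K$. Let $W=\mathrm{diag}(w)$ and
$$R=R^*W^{1/2}.$$
Then $\sum_jw_j\le1$, and the number $p_\gamma$ of retained predictors is at most $n$. We keep both of MD's choices of $R^*$.

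**Random projection (SS-RP).** Fix $\psi\in(0,1/2)$. The entries of $\sqrt m\,R^*$ are drawn independently. They take each of the values $\pm(2\psi)^{-1/2}$ with probability $\psi$, and are zero otherwise.

**Principal component projection (SS-PCR).** The rows of $R^*$ are $m$ leading orthonormal eigenvectors of $W^{1/2}\hat\Sigma W^{1/2}$.

### 2.2 Posterior and predictive distribution

Let $L_n(\beta)=n^{-1}\sum_i\ell(y_i,x_i'\beta)$. The posterior is
$$\pi(d\theta\mid\mathcal D^n)\propto\exp\{-nL_n(R'\theta)-\kappa|\theta|^2/2\}\,d\theta .$$
It uses the same observations as the screening step. In the normal model with unit variance, it is Gaussian with precision $\kappa I+nR\hat\Sigma R'$, and the predictive distribution is Gaussian too.

### 2.3 Tuning parameter choice

The user supplies $K$ and a confidence parameter $t\ge\log n$.

**Choice of $m$.** Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $W^{1/2}\hat\Sigma W^{1/2}$, followed by zeros. Put
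$$\hat k=\min\Big\{k\in\mathbb N:\ k\ge t,\ \sum_{j>k}\hat\mu_j\le k^2/n\Big\}.\tag{1}$$
For SS-PCR take $m=\min(2\hat k,p)$. For SS-RP take $m=\lceil C_\psi\hat k\rceil$, where $C_\psi$ depends only on $\psi$ and is specified in the Appendix.

**Choice of $\kappa$.** Take the smallest $\kappa\ge m+t$ for which the posterior mode has norm at most $2K$. Under Assumption (G) below, the mode is continuous in $\kappa$ and tends to zero as $\kappa\to\infty$, so this value exists.

### 2.4 Computational complexity

Screening reads each observation once, performs $O(np)$ operations and stores $O(p)$ numbers. Marginal correlations have the same cost. As in MD, the later steps revisit only the retained columns, so their cost does not depend on $p$.

The eigenvalues in (1) cost $O(np_\gamma^2)$. They sum to at most one, so $\hat k\le\lceil\max(t,\sqrt n)\rceil$. When $t\ge\sqrt n$ we have $\hat k=\lceil t\rceil$, and SS-RP needs no eigendecomposition to choose $m$.

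## 3 Theory on Predictive Accuracy

We need one condition on the response family.

**Assumption (G).** The functions $a,b$ are twice continuously differentiable on $\mathbb R$, and $a'$ never vanishes. For each $H<\infty$, $\ddot\ell(y,h)$ is bounded above and below by positive constants, uniformly in $y$ and $|h|\le H$.

This covers normal, logistic, probit and Poisson regression, and is assumed throughout. Constants $c,C$ depend only on $K$, the family and $\psi$.

*Measure of closeness.* Let $d^2(f,f_0)$ be the $\nu$-average of the squared Hellinger distance $\int(\sqrt f-\sqrt{f_0})^2$ between the conditional densities. Let $\Delta(\beta)=E\{\ell(y,x'\beta)-\ell(y,x'\beta_0)\}$ be the Kullback–Leibler divergence.

**Marginal screening.** MD retain predictor $j$ with probability $|\hat r_j|^\delta/\max_l|\hat r_l|^\delta$, where $\hat r_j$ is its sample correlation with $y$. Their design conditions are the following.

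- (A1) The average $p^{-1}\sum_jx_j^2|\hat r_j|^\delta$ has a positive limit.
- (A2) Up to probability $e^{-n\varepsilon_n^2/4}$, the retained set is among the $p^{k_n}$ likeliest sets of its size.
- (A3) For principal components only, the leading $m$ components carry at least a fraction of order $1/(n\varepsilon_n^2)$ of the squared norm of each screened row.

They also impose growth conditions (i)–(iii). In the normal model these hold if $(m+k_n)\log(np)=o(n\varepsilon_n^2)$, where we read the ratio in (iii) as $b'/a'$, as in their proof.

**Proposition 1.** *There is a normal model with $p=n$ and $\|\beta_0\|_1=3/2$ that satisfies all these conditions with $\varepsilon_n^2=n^{-1/2}$, and in which both of MD's posteriors give mass one to $\{d(f,f_0)\ge c\}$ with probability tending to one.*

MD's proof bounds the prior probability of a good fit at each fixed $x$. Contraction requires a good fit on average over $x$.

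*Local complexity.* Let $\xi_i=-\dot\ell(y_i,x_i'\beta_0)$, and let $\sigma_i$ be independent random signs. Define
$$Z=\frac1n\sum_{i=1}^n\sigma_i(1+|\xi_i|)x_i,\qquad T_r=\{v:\|v\|_1\le1,\ \|v\|_\nu\le r\},\qquad \omega(r)=\sup_{v\in T_r}|Z'v|,$$
$$\varrho_n=\min\big\{r\ge(t/n)^{1/2}:\ \|\omega(r)\|_{L_t}\le r^2\big\}.\tag{2}$$
This is the usual critical radius for empirical risk minimization over an $\ell_1$ ball, written with a $t$th moment. The procedure does not need to know it.

**SS-RP.** Our main result is the following.

**Theorem 1.** *For every law $\nu$ on $[-1,1]^p$, every $\beta_0\in\mathcal B$ and every $t\ge\log n$, SS-RP with $\tau=0$ satisfies*
$$\Pr\Big[\pi\{d(f,f_0)>C\varrho_n\mid\mathcal D^n\}>e^{-t}\Big]\le10e^{-t}.$$

**SS-PCR.** Principal components need no extra assumption.

**Theorem 2.** *Theorem 1 also holds for SS-PCR, with $4e^{-t}$ in place of $10e^{-t}$.*

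**Explicit rates.** Let $\eta_k^2$ be the largest possible $(k+1)$th eigenvalue of $W^{1/2}\Sigma W^{1/2}$, over diagonal $W\ge0$ with trace at most one. Set $\eta_k=0$ for $k\ge p$. Let
$$\mathcal R_n(\nu)=\inf_{\hat f}\sup_{\beta_0\in\mathcal B}E\,d^2(\hat f,f_0)$$
be the minimax risk for the given design. Here the estimator may know $\nu$ and has unlimited computing resources.

**Theorem 3.** *For every $\nu$ and every $\beta_0\in\mathcal B$:*

(a) $\varrho_n^2\le C\min_{k\ge1}\{\eta_k^2+(k\log p+t)/n\}$;

(b) $\varrho_n^2\le C\{\mathrm{rank}(\Sigma)+t\}/n$;

(c) $\varrho_n^2\le C\{\mathcal R_n(\nu)+1/n\}\log p+Ct/n$.

**Remark 1.** Suppose $\log p\le n$. The trace bound $\eta_k^2\le1/k$ gives $\varrho_n^2\le C\{(\log p/n)^{1/2}+t/n\}$. For $p\ge n$, take $\varepsilon_n^2=(\log p/n)^{1/2}$ and $t=n\varepsilon_n^2$. Every design then satisfies
$$\Pr\Big[\pi\{d(f,f_0)>C\varepsilon_n\mid\mathcal D^n\}>e^{-n\varepsilon_n^2}\Big]\le10e^{-n\varepsilon_n^2}.$$
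This is the form of conclusion sought by MD, at the worst-case minimax rate.

**Remark 2.** Suppose every predictor is within $\delta_k$, in $L_2(\nu)$, of a common $k$-dimensional space. Then the eigenvalues after the $k$th sum to at most $\delta_k^2$, so $\eta_{2k}^2\le\delta_k^2/k$. For functional predictors with $E(x_j-x_l)^2\le|(j-l)/p|^{2\alpha}$ we may take $\delta_k=k^{-\alpha}$. For $\log p\le n$ this gives
$$\varrho_n^2\le C(\log p/n)^{(2\alpha+1)/(2\alpha+2)}+Ct/n.$$
The method does not use $\alpha$. The Brownian-like case is $\alpha=1/2$.

**Accuracy of the screening pass.** Theorems 1 and 2 rest on the next result, which is local at $\beta_0$. For $\lambda\ge0$ and $z\in\mathbb R^p$, put
$$\Omega_{\lambda,\varepsilon}(z)=\sup\big\{z'(\beta-\beta_0)-\lambda(\|\beta\|_1-\|\beta_0\|_1):\ \beta\in\mathcal B,\ \|\beta-\beta_0\|_\nu\le\varepsilon\big\}.$$
This is the supremum that appears in the basic inequality for the lasso.

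**Theorem 4.** *There is a constant $A$, depending only on $K$ and the family, with the following property. Suppose $\varepsilon^2\ge t/n$ and*
$$E\{\Omega_{\lambda,\varepsilon}(Z)/\varepsilon^2-1\}_+\le e^{-t}.\tag{3}$$
*Then sequential screening with $\tau=An\lambda$ gives $\Delta(\hat\beta)\le C\varepsilon^2$ with probability at least $1-2e^{-t}$. For $\lambda=0$, condition (3) holds with $\varepsilon=\max(e,2K)\varrho_n$.*

**Remark 3.** The proof does not need a correct model. It suffices that $\beta_0$ minimize the expected loss over $\mathcal B$ and that $E(e^{c|\xi_i|}\mid x_i)\le2$. Theorem 4 is then an oracle inequality with leading constant one.

**Strong sparsity.** For a nonempty set $\mathcal S$ of predictors, the compatibility constant is
$$\phi_{\mathcal S}=\inf\big\{|\mathcal S|^{1/2}\|v\|_\nu/\|v_{\mathcal S}\|_1:\ v\ne0,\ \|v_{\mathcal S^c}\|_1\le3\|v_{\mathcal S}\|_1\big\}.$$
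Let $\lambda=C_1\{(\log p+t)/n\}^{1/2}$ for a large enough constant $C_1$, and suppose $\lambda\le1$. Given $2n$ observations, screen the first $n$ with the two thresholds $0$ and $An\lambda$ in parallel. Let the two rows of $R$ be the outputs divided by $K$, and form the posterior from the last $n$ observations. In this variant the entire procedure reads each row of the data once.

**Theorem 5.** *This posterior satisfies $\Pr[\pi\{d(f,f_0)>C\varepsilon_n\mid\mathcal D^{2n}\}>e^{-t}]\le4e^{-t}$, where*
$$\varepsilon_n^2=\min\Big[\varrho_n^2,\ \min_{\mathcal S\ne\emptyset}\big\{\lambda^2|\mathcal S|/\phi_{\mathcal S}^2+\lambda\|\beta_{0,\mathcal S^c}\|_1\big\}\Big].$$

For $p\ge n$ and $t=\log p$, a vector with support $\mathcal S$ is thus learned at squared rate $|\mathcal S|\log p/(n\phi_{\mathcal S}^2)$. Neither $|\mathcal S|$ nor $\phi_{\mathcal S}$ is an input, and the rate $\varrho_n$ remains valid when compatibility fails.

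**Remark 4.** These results concern a modified TARP; by Proposition 1, they cannot hold for the original. Our method needs the bound $K$, and Assumption (G) is stronger than MD's smoothness condition. We do not claim that the factor $\log p$ in Theorem 3(c) is sharp. Any better bound on $\varrho_n$ carries over to Theorems 1, 2 and 5.

## 4 Appendix

### Some Useful Results

Write $\xi=-\dot\ell(y,x'\beta_0)$, and let $\mathcal F_i$ be generated by the first $i$ observations. Note that $t\ge\log 8>2$. Constants in a lemma may also depend on the constant $C_0$ in its hypothesis.

**Lemma 1.**

(a) *$E(\xi\mid x)=0$ and $E(e^{c|\xi|}\mid x)\le2$.*

(b) *For $\beta,\tilde\beta\in\mathcal B$, both $d^2(f_\beta,f_{\tilde\beta})$ and the Kullback–Leibler divergence lie between $c\|\beta-\tilde\beta\|_\nu^2$ and $C\|\beta-\tilde\beta\|_\nu^2$. Also $d(f_\beta,f_0)\le C\|\beta-\beta_0\|_\nu$ for every $\beta\in\mathbb R^p$.*

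(c) *If $|\zeta|\le C_0(1+|\xi|)$ and $Y=\zeta\,x'v$, then $\log Ee^{s(Y-EY)}\le Cs^2\|v\|_\nu^2$ whenever $|s|\,\|v\|_1\le c$.*

*Proof.* The set $a(\mathbb R)$ is an open interval of natural parameters. The log-partition function $\Lambda$ is smooth there, and $a'(h)^2\Lambda''(a(h))=E_h\ddot\ell(y,h)>0$. Since $\xi=a'(x'\beta_0)\{y-E(y\mid x)\}$ and $|x'\beta_0|\le K$, part (a) follows.

For natural parameters $a_1,a_2$, the divergence is the Bregman divergence of $\Lambda$. The Hellinger affinity is $\exp[\Lambda\{(a_1+a_2)/2\}-\{\Lambda(a_1)+\Lambda(a_2)\}/2]$. Taylor's formula on compact sets gives the two-sided bounds in (b). For the last bound, use this argument where $|x'(\beta-\beta_0)|\le1$, and bound the conditional squared distance by 2 elsewhere.

By (a), $E|Y|^j\le j!\,C^j\|v\|_1^{j-2}\|v\|_\nu^2$ for $j\ge2$. Part (c) follows from $\log Ee^{s(Y-EY)}\le E(e^{sY}-1-sY)$. ∎

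The next lemma removes the dependence of the residuals on the past. Rakhlin et al. (2011) use a related contraction argument for independent inputs with adversarial labels.

**Lemma 2.** *Let $\zeta_i$ be $\mathcal F_i$-measurable with $|\zeta_i|\le C_0(1+|\xi_i|)$, and put $M_n=\sum_{i\le n}\{\zeta_ix_i-E(\zeta_ix_i\mid\mathcal F_{i-1})\}$. Then $E\Phi(M_n)\le E\Phi(2C_0nZ)$ for every convex $\Phi\ge0$.*

*Proof.* Condition on $\mathcal F_{i-1}$. Let $Y=\zeta_ix_i$, let $\tilde Y$ be an independent copy, and let $\sigma$ be a random sign. For convex $\Psi\ge0$,
$$E\Psi(Y-EY)\le E\Psi\{\sigma(Y-\tilde Y)\}\le E\Psi(2\sigma Y)\le E\Psi\{2C_0\sigma(1+|\xi_i|)x_i\}.$$
The last step holds because $s\mapsto E_\sigma\Psi(\sigma sx_i)$ is even and convex.

The law of the final argument does not depend on the past. Let $Y_1^*,\dots,Y_n^*$ be independent with this law, and independent of the data. Apply the inequality to $\Psi(u)=E^*\Phi(M_{i-1}+u+\sum_{j>i}Y_j^*)$, where $E^*$ averages over the $Y_j^*$. Doing this for $i=n,\dots,1$ replaces every increment by $Y_i^*$. ∎

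For $U\subset\mathbb R^p$, put $\omega_U(r)=\sup_{v\in T_r\cap U}|Z'v|$.

**Lemma 3.** *Let $U$ be a union of $N$ subspaces, on each of which the quadratic form $\|\cdot\|_\nu^2$ has rank at most $k$. With $q=\log N+k+t$,*
$$\|\omega_U(r)\|_{L_t}\le C\{r(q/n)^{1/2}+q/n\}.$$

*Proof.* In one subspace, the functions $x\mapsto x'v$ with $v\in T_r$ form a symmetric convex body in $L_2(\nu)$ of dimension at most $k$. It has a $1/2$-net of at most $5^k$ points in its own norm. The supremum is almost surely at most twice the maximum over this net. By Lemma 1(c), each net point satisfies
$$\Pr[|Z'v|>C\{r(s/n)^{1/2}+s/n\}]\le2e^{-s},\qquad s>0.$$
Take a union bound and integrate. ∎

The next lemma refines Maurey's sampling argument, using a random walk like that of Deville and Tillé (2004).

**Lemma 4.** *If $\|v\|_1\le1$ and $k\ge1$, there is a random vector $\tilde v$ with at most $2k+1$ nonzero entries such that $\|\tilde v\|_1\le1$, $E\tilde v=v$ and $E\|\tilde v-v\|_\nu^2\le3\eta_k^2$.*

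*Proof.* Changing the signs of predictors does not change $\eta_k$, so assume $v\ge0$. Call a coordinate free if it is not a multiple of $1/k$.

While there are at least $k+2$ free coordinates, choose $k+2$ of them. The two smallest eigenvalues of the corresponding submatrix of $\Sigma$ are at most $(k+2)\eta_k^2$. Hence some $u\ne0$ supported on these coordinates has $\sum_ju_j=0$ and $\|u\|_\nu^2\le(k+2)\eta_k^2|u|^2$. Move along $u$ or $-u$ until another coordinate ceases to be free, with probabilities that make the mean displacement zero.

The walk stops within $p$ steps, at a point $\tilde v$. Each coordinate stays in its initial grid interval, and the sum is preserved. There are at most $k+1$ free coordinates and at most $k$ other nonzero ones. Also $\mathrm{var}(\tilde v_j)\le v_j/k$. Orthogonality of martingale increments gives
$$E\|\tilde v-v\|_\nu^2\le(k+2)\eta_k^2\,E|\tilde v-v|^2\le3\eta_k^2.\qquad∎$$

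Let $g=n^{-1}\sum_i\xi_ix_i$. For a given $\varepsilon>0$, define the Hilbert seminorm
$$\|v\|_*^2=\|v\|_\nu^2+\|v\|_n^2+(g'v)^2/\varepsilon^2.$$

**Lemma 5.** *Let $V$ be a fixed subspace with $\|\omega_V(\varepsilon)\|_{L_t}\le\varepsilon^2$. With probability at least $1-2e^{-t}$,*
$$\|v\|_*\le C\{\min(\|v\|_\nu,\|v\|_n)+\varepsilon\|v\|_1\}\qquad\text{for all }v\in V.\tag{4}$$

*Proof.* Put $r=16e\varepsilon$. Scaling gives $\|\omega_V(r)\|_{L_t}\le r\varepsilon$. By Lemma 2, the supremum of $|g'v|$ over $T_r\cap V$ has $L_t$ norm at most $2r\varepsilon$.

The square function is 2-Lipschitz on $[-1,1]$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorems 4.4 and 4.12) therefore bound the $L_t$ norm of the supremum of $|\|v\|_n^2-\|v\|_\nu^2|$ over the same set by $8r\varepsilon$.

By Markov's inequality, the two suprema are at most $2er\varepsilon$ and $r^2/2$, except with probability $2e^{-t}$. Rescaling any $v\in V$ into $T_r$ then gives
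$$|g'v|\le2e\varepsilon\max(\|v\|_\nu,r\|v\|_1),\qquad \big|\|v\|_n^2-\|v\|_\nu^2\big|\le\tfrac12\max(\|v\|_\nu^2,r^2\|v\|_1^2).$$
These imply (4). ∎

The last lemma is deterministic, so $R$ may depend on the data.

**Lemma 6.** *Choose $\kappa$ as in Section 2.3. Suppose that $m+t\le C_0n\varepsilon^2$ and that:*

(a) *$\max_i|Rx_i|\le C_0$;*

(b) *$\|R'\theta^*-\beta_0\|_*\le C_0\varepsilon$ for some $\theta^*$ with $|\theta^*|\le2K$;*

(c) *$\|R'\theta-\beta_0\|_*\le C_0\{\|R'\theta-\beta_0\|_n+\varepsilon(1+|\theta|)\}$ for all $\theta$.*

*Then $\pi\{d(f,f_0)>C\varepsilon\mid\mathcal D^n\}\le e^{-t}$.*

*Proof.* Let $\hat\theta$ be the mode. By (a), (b) and Taylor's formula, $L_n(R'\theta^*)-L_n(\beta_0)\le C\varepsilon^2$. Either $\kappa=m+t$, or $|\hat\theta|=2K\ge|\theta^*|$. In both cases, comparing the posterior density at $\hat\theta$ and $\theta^*$ gives $L_n(R'\hat\theta)-L_n(\beta_0)\le C\varepsilon^2$.

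Put $v=R'\hat\theta-\beta_0$. The fitted linear predictors are bounded by (a). Hence (G) and (c) give
$$c\|v\|_n^2\le g'v+C\varepsilon^2\le C\varepsilon\|v\|_n+C\varepsilon^2,$$
so $\|v\|_n\le C\varepsilon$.

Let $\Psi(u)$ be the negative log posterior at $\hat\theta+u$ minus its minimum. Convexity gives $\Psi(u/2)\le\Psi(u)/2$, and so $\int e^{-\Psi/2}\le2^m\int e^{-\Psi}$. By Markov's inequality, $\Psi\le2(m+t)$ with posterior probability at least $1-e^{-t}$.

On that set, $\Psi(u)\ge\kappa|u|^2/2$ forces $|u|\le2$. Then (a) and (G) give $\Psi(u)\ge cn\|R'u\|_n^2$, so $\|R'u\|_n\le C\varepsilon$. Apply (c) at $\theta=\hat\theta+u$, and then Lemma 1(b). ∎

### Proofs of the Theorems

We begin with Theorem 4, since the posterior results use it.

**Proof of Theorem 4.**

*The noise martingale.* The iterate $\beta^{(i)}$ lies in $\mathcal B$ and is $\mathcal F_{i-1}$-measurable. Therefore
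$$E(\zeta_ix_i\mid\mathcal F_{i-1})=(i-1)\nabla\Delta(\beta^{(i-1)})-i\nabla\Delta(\beta^{(i)}).$$
Thus $M_i=S_i+i\nabla\Delta(\beta^{(i)})$ is the martingale of Lemma 2. Since $\|\beta^{(i)}-\beta^{(i-1)}\|_1\le10K/i$, Assumption (G) gives $|\zeta_i|\le C_0(1+|\xi_i|)$ for a constant $C_0$. Set $A=2C_0$.

The process $\{\Omega_{\lambda,\varepsilon}(M_i/(An))/\varepsilon^2-1\}_+$ is a convex function of a martingale. By Lemma 2 and (3), its mean at time $n$ is at most $e^{-t}$. By Doob's inequality, it stays at most one on an event $\mathcal E$ of probability at least $1-e^{-t}$.

Define
$$J_i(\beta)=M_i'(\beta-\beta_0)-\tau(\|\beta\|_1-\|\beta_0\|_1).$$
This function is concave and vanishes at $\beta_0$. On $\mathcal E$, it is at most $2An\varepsilon^2$ at points of $\mathcal B$ with $\|\beta-\beta_0\|_\nu\le\varepsilon$. Concavity and Lemma 1(b) then give, for all $\beta\in\mathcal B$ and $1\le i\le n$,
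$$J_i(\beta)\le2An\varepsilon\max(\varepsilon,\|\beta-\beta_0\|_\nu)\le\frac i3\Delta(\beta)+\frac{Cn^2\varepsilon^2}{i}.\tag{5}$$

*Descent on the perturbed risk.* Let $F_i=i\Delta-J_i$, so that $F_i(\beta_0)=0$. Write $F_{i-1}=G+\tau\|\cdot\|_1$. The function $G$ is convex, its Hessian on $\mathcal B$ is at most $C(i-1)\Sigma$, and its gradient at $\beta^{(i-1)}$ is exactly $-S_{i-1}$. Taylor's formula and convexity of the norm give
$$\begin{aligned}F_{i-1}(\beta^{(i)})\le{}&(1-\alpha_i)F_{i-1}(\beta^{(i-1)})+C/i\\&+\alpha_i\big\{G(\beta^{(i-1)})-S_{i-1}'(u^{(i)}-\beta^{(i-1)})+\tau\|u^{(i)}\|_1\big\}.\end{aligned}$$
Step 1 of the algorithm minimizes the expression in braces over $u^{(i)}\in\mathcal B$. Substituting $\beta_0$ and using convexity of $G$ shows that this expression is at most $F_{i-1}(\beta_0)=0$.

Put $\varphi_i=F_i(\beta^{(i)})$, $\Delta_i=\Delta(\beta^{(i)})$ and
$$D_i=-(M_i-M_{i-1})'(\beta^{(i)}-\beta_0)-\Delta_i.$$
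Then $F_i(\beta^{(i)})-F_{i-1}(\beta^{(i)})=2\Delta_i+D_i$. For $i\ge5$ we obtain
$$\varphi_i\le(1-5/i)\varphi_{i-1}+2\Delta_i+D_i+C/i.\tag{6}$$

*Summation.* On $\mathcal E$, inequality (5) gives
$$2\Delta_i\le3\varphi_i/i+Cn^2\varepsilon^2/i^2.\tag{7}$$
Insert (7) into (6), use $1/i\le n^2\varepsilon^2/i^2$, and multiply by $i(i-4)$:
$$(i-3)(i-4)\varphi_i\le(i-4)(i-5)\varphi_{i-1}+i(i-4)D_i+Cn^2\varepsilon^2.$$
This telescopes exactly, whatever the signs of the $\varphi_i$. Hence
$$(n-3)(n-4)\varphi_n\le\sum_{i=5}^ni(i-4)D_i+Cn^3\varepsilon^2.\tag{8}$$

By Lemma 1(b) and (c), there is $c_0>0$ such that, for $0\le s\le c_0$,
$$E(e^{sD_i}\mid\mathcal F_{i-1})\le\exp\{Cs^2\|\beta^{(i)}-\beta_0\|_\nu^2-s\Delta_i\}\le1.$$
Take $s=c_0i(i-4)/n^2$ at step $i$ and apply Markov's inequality to the product. The sum in (8) is then at most $n^2t/c_0$, except with probability $e^{-t}$. Since $t\le n\varepsilon^2$, we get $\varphi_n\le Cn\varepsilon^2$. Now (7) at $i=n$ gives $\Delta_n\le C\varepsilon^2$.

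*The case $\lambda=0$.* With $\varepsilon=\max(e,2K)\varrho_n$,
$$\|\Omega_{0,\varepsilon}(Z)\|_{L_t}\le2K\,\|\omega(\varepsilon/(2K))\|_{L_t}\le\varepsilon\varrho_n\le\varepsilon^2/e.$$
Since $(z-1)_+\le z^t$ for $z\ge0$, condition (3) follows. ∎

**Proof of Theorem 1.** Write $\varrho=\varrho_n$, and take $\varepsilon=\varrho$ in $\|\cdot\|_*$. By Theorem 4 and Lemma 5, with probability at least $1-4e^{-t}$, inequality (4) holds on $\mathbb R^p$ and
$$\|\hat\beta-\beta_0\|_*\le C\varrho.\tag{9}$$
Fix such a data set. We verify the conditions of Lemma 6.

The Cauchy–Schwarz inequality gives $\|W^{1/2}u\|_1\le|u|$. Hence, for every orthogonal projector $P$,
$$\sum_j\|W^{1/2}(I-P)e_j\|_1^2\le2\sum_jw_j+2\sum_j|Pe_j|^2\le2+2\,\mathrm{rank}(P).\tag{10}$$

*Checking the dimension.* First let $W\ge0$ be any nonrandom diagonal matrix with trace at most one. Let $\mu_j$ be the eigenvalues of $\Sigma_w=W^{1/2}\Sigma W^{1/2}$, and put $Q=(I+\Sigma_w/\varrho^2)^{-1/2}$. The ellipsoid $\{W^{1/2}Qu:|u|\le1\}$ lies in $T_\varrho$, so $|QW^{1/2}Z|\le\omega(\varrho)$. Take second moments, as in Mendelson (2002). Since $EZZ'\succeq\Sigma/n$, we get $\mathrm{tr}(Q^2\Sigma_w)\le n\varrho^4$, and so
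$$\sum_j\min(\mu_j,\varrho^2)\le2n\varrho^4.$$
This deterministic bound holds for every such $W$, including the one selected by screening.

Let $P_0$ project onto the eigenvectors with $\mu_j>\varrho^2$. Its rank $k_0$ is at most $2n\varrho^2$, and the other eigenvalues sum to at most $2n\varrho^4$. By (4) and (10),
$$\sum_{j>k_0}\hat\mu_j\le\sum_j\|W^{1/2}(I-P_0)e_j\|_n^2\le Cn\varrho^4.$$
Since $t\le n\varrho^2$, definition (1) gives $\hat k\le Cn\varrho^2$. Thus $m+t\le Cn\varrho^2$.

*Controlling the trailing directions.* Let $P$ project onto the leading $\min(2\hat k,p)$ eigenvectors of $W^{1/2}\hat\Sigma W^{1/2}$. Choose a matrix $\Gamma$ with $|\Gamma u|=\|W^{1/2}(I-P)u\|_*$ for all $u$. By (1), the remaining eigenvalues are each at most $\hat k/n$ and sum to at most $\hat k^2/n$. Hence (4) and (10) give
$$\|\Gamma\|_{\rm op}\le C\varrho,\qquad\|\Gamma\|_F\le C\hat k^{1/2}\varrho.\tag{11}$$

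We use the matrix deviation inequality of Liaw et al. (2017), in the following special case. There is a constant $C_*$, depending only on $\psi$, such that for any fixed matrix $N$ with $p$ rows and any $s>0$,
$$\sup_{|u|\le1}\big|\,|R^*Nu|-|Nu|\,\big|\le C_*m^{-1/2}\big(\|N\|_F+s^{1/2}\|N\|_{\rm op}\big)$$
with probability at least $1-2e^{-s}$.

Set $C_\psi=24C_*^2$. Apply the inequality with $s=t$ to $N=P$ and $N=\Gamma'$, and with $s=2t$ to each $N=W^{1/2}x_i$. Since $n\le e^t$ and $t\le\hat k$, the following hold except with probability $6e^{-t}$:
$$\tfrac12|u|\le|R^*u|\le2|u|\ \text{ on }\mathrm{range}(P),\qquad\|\Gamma R^{*\prime}\|_{\rm op}\le C\varrho,\qquad\max_i|Rx_i|\le C.\tag{12}$$
The last of these is condition (a).

*Checking condition (b).* We follow the range-finding argument of Halko et al. (2011). Write $\hat\beta=W^{1/2}u^*$, where $u_j^*=K\,\mathrm{sign}(\hat\beta_j)w_j^{1/2}$, so that $|u^*|\le K$. By (12), some $\theta^*$ with $|\theta^*|\le2K$ solves $PR^{*\prime}\theta^*=Pu^*$. By (11) and (12),
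$$\|R'\theta^*-\hat\beta\|_*=|\Gamma(R^{*\prime}\theta^*-u^*)|\le C\varrho.$$
Together with (9), this gives (b).

*Checking condition (c).* Write $R'\theta-\beta_0=v_1+v_2$, where
$$v_1=W^{1/2}PR^{*\prime}\theta-\beta_0,\qquad v_2=W^{1/2}(I-P)R^{*\prime}\theta.$$
By (12), $\|v_1\|_1\le2|\theta|+K$ and $\|v_2\|_*\le C\varrho|\theta|$. Apply (4) to $v_1$, and use $\|v_1\|_n\le\|v_1+v_2\|_n+\|v_2\|_*$. This gives (c), and Lemma 6 completes the proof. ∎

**Proof of Theorem 2.** The rows of $R^*$ are now an orthonormal basis of $\mathrm{range}(P)$. Thus $R^*$ is an isometry on that space, $\Gamma R^{*\prime}=0$, and $|Rx_i|\le1$. So (12) always holds, and the rest of the preceding proof is unchanged. ∎

**Proof of Theorem 3.** (a) Let $U$ be the set of vectors with at most $2k+1$ nonzero entries, and let $r\ge\eta_k$ be positive. For $v\in T_r$, average over the vector $\tilde v$ of Lemma 4:
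$$|Z'v|\le E_{\tilde v}|Z'\tilde v|\le\omega_U(r)\,E_{\tilde v}(1+\|\tilde v-v\|_\nu/r)\le3\omega_U(r).$$
With $q=k\log p+t$, Lemma 3 gives $\|\omega(r)\|_{L_t}\le C\{r(q/n)^{1/2}+q/n\}$. This is at most $r^2$ when $r^2$ is a large enough multiple of $\eta_k^2+q/n$.

(b) Apply Lemma 3 with $U=\mathbb R^p$.

(c) The comparison is in the spirit of the width bounds of Zhang (2013). Suppose $\eta_k>0$, and let $W$ attain it. Let $V$ be the image under $W^{1/2}$ of the span of the leading $k+1$ eigenvectors of $\Sigma_w$. Every $v\in V$ satisfies $\|v\|_1\le\|v\|_\nu/\eta_k$.

Choose a basis $v_1,\dots,v_{k+1}$ of $V$ that is orthonormal for $\|\cdot\|_\nu$. Put $\delta=c\min\{\eta_k(k+1)^{-1/2},n^{-1/2}\}$ with $c$ small. The vertices $\delta\sum_j\pm v_j$ lie in $\mathcal B$. By Lemma 1(b), the sample laws at adjacent vertices have divergence at most $1/2$.

Replacing an estimator by the nearest vertex density at most doubles its Hellinger error. Assouad's lemma and Lemma 1(b) therefore give
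$$\mathcal R_n(\nu)\ge c_1\min(\eta_k^2,k/n),$$
which also holds when $\eta_k=0$. For $k=\lfloor n\mathcal R_n(\nu)/c_1\rfloor+1$, this forces $\eta_k^2\le\mathcal R_n(\nu)/c_1$. Use this $k$ in (a). ∎

**Proof of Theorem 5.** We check (3) by the usual lasso calculation (Bühlmann and van de Geer, 2011, Chapter 6). Fix $\mathcal S$ with $\phi_{\mathcal S}>0$, and put
$$\varepsilon^2=9\lambda^2|\mathcal S|/\phi_{\mathcal S}^2+4\lambda\|\beta_{0,\mathcal S^c}\|_1.$$
Since $\phi_{\mathcal S}^2\le|\mathcal S|$, we have $\varepsilon^2\ge t/n$. For $v=\beta-\beta_0$, the expression defining $\Omega_{\lambda,\varepsilon}(Z)$ is at most
$$\tfrac\lambda2(3\|v_{\mathcal S}\|_1-\|v_{\mathcal S^c}\|_1)+2\lambda\|\beta_{0,\mathcal S^c}\|_1+2K(\|Z\|_\infty-\lambda/2)_+.$$
When $\|v\|_\nu\le\varepsilon$, each of the first two terms is at most $\varepsilon^2/2$.

Lemma 1(c) gives $\Pr(\|Z\|_\infty>s)\le2p\exp\{-cn\min(s^2,s)\}$. Integrating and taking $C_1$ large,
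$$2K\,E(\|Z\|_\infty-\lambda/2)_+\le Cp\,e^{-cn\lambda^2}\le e^{-2t}\le\varepsilon^2e^{-t}.$$
So (3) holds. Apply Theorem 4 to the run that corresponds to the minimum defining $\varepsilon_n$. With probability at least $1-2e^{-t}$, its output is within $C\varepsilon_n$ of $\beta_0$ in $\|\cdot\|_\nu$.

Condition on the first $n$ observations. Let $V$ be spanned by $\beta_0$ and the two outputs. By Lemma 3, the hypothesis of Lemma 5 holds for the last $n$ observations with $\varepsilon=C\varepsilon_n$. Thus (4) holds on $V$, except with probability $2e^{-t}$.

Here $|Rx_i|\le\sqrt2$ and $\|R'\theta\|_1\le\sqrt2\,|\theta|$. The conditions of Lemma 6 follow from (4), with $\theta^*$ equal to $K$ times the coordinate vector of the accurate run. ∎

**Proof of Proposition 1.** Let $U_1,U_2$ be independent $\pm1$ variables with means $0$ and $1/2$. Put $x_j=U_1$ for $j<p$, $x_p=U_1U_2$, and
$$y=x_1-x_p/2+N(0,1).$$
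Then $\mathrm{cov}(x_1,y)=3/4$ and $\mathrm{cov}(x_p,y)=0$. Fix $\delta>0$ and take $m=k_n=\lceil\log n\rceil$, so that (i)–(iii) hold.

The average in (A1) tends almost surely to $|\mathrm{corr}(x_1,y)|^\delta>0$. Except with probability $Ce^{-cn}$, we have $|\hat r_p|<|\hat r_1|$. In that case the first $p-1$ predictors are all retained and only two retained sets are possible, which gives (A2). The design has rank at most two, which gives (A3).

Since $\hat r_p\to0$, predictor $p$ is dropped with probability tending to one. Every density in the compressed model then depends on $x$ only through $U_1$. Given $U_1$, the true conditional law is $N(U_1/2,1)$ with probability $3/4$ and $N(3U_1/2,1)$ with probability $1/4$. By the triangle inequality, any single law is at Hellinger distance at least a fixed positive constant from one of these. Hence $d(f,f_0)\ge c$ throughout the model. ∎

## References

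Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.

Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.

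Flammarion, N. and Bach, F. (2017). Stochastic composite least-squares regression with convergence rate $O(1/n)$. *COLT*.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.

Frostig, R., Ge, R., Kakade, S. M. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.

Gaillard, P. and Wintenberger, O. (2017). Sparse accelerated exponential weights. *AISTATS*.

Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48.

Guhaniyogi, R. and Dunson, D. B. (2015). Bayesian compressed regression. *J. Amer. Statist. Assoc.* 110.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* 28.

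Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Lecture Notes in Math.* 2169.

Mendelson, S. (2002). Geometric parameters of kernel machines. *COLT*.

Mukhopadhyay, M. and Dunson, D. B. (2017). Targeted random projection for prediction from high-dimensional features. arXiv:1712.02445; revised as arXiv:1909.05117.

Parzer, R., Filzmoser, P. and Vana-Gür, L. (2023). Sparse data-driven random projection in regression for high-dimensional data. arXiv:2312.00130.

Rakhlin, A., Sridharan, K. and Tewari, A. (2011). Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*.

*Sharp worst-case minimax risk bounds for projected nearest neighbor estimator.* arXiv:2612.45530.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electron. J. Statist.* 12.

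Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

Xie, J., Shen, Z., Zhang, C., Wang, B. and Qian, H. (2020). Efficient projection-free online methods with stochastic recursive gradient. *AAAI*.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* 41.

Zhang, M., Shen, Z., Mokhtari, A., Hassani, H. and Karbasi, A. (2020). One sample stochastic Frank–Wolfe. *AISTATS*.
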